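# Learning Markov Logic Networks with Hard Constraints from a Single World

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of all weights of a Markov logic network from one relational structure, or *world*, on $n$ constants. The soft formulas carry the domain-size-aware scaling and arbitrary bounded weights. The hard formulas may ground to any CNF of bounded width, with no limit on the number of clauses per atom.

We show that maximum pseudolikelihood, the standard learner, can be inconsistent under constraints as simple as a functional dependency, even when the weights are learnable. We then give a polynomial-time estimator whose error, at every temperature, is controlled by an eigenvalue computable from the observed world.

For conjunctions of $k$-ary atoms under denial constraints, this determines the minimax rate. If every conjunction occurs with positive density, the rate is $n^{s/2-k}$, where $s$ is given by an explicit rank test, and consistency is impossible when $s\ge 2k$. The hard formulas need not be known. The main step shows that the sparsification lemma of Impagliazzo, Paturi and Zane preserves almost all local moves between solutions.

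**Contents.** 1 Introduction · 2 Preliminaries · 3 Learning Constrained Markov Logic Networks · Conclusion and Future Work · Appendices A–F

## 1 Introduction

A Markov logic network (MLN) [RD06] describes a random relational database by a short list of first-order formulas. Each *soft* formula has a weight, and the log-probability of a world is, up to a constant, the weighted count of true groundings. Each *hard* formula must hold without exception. MLNs are a standard model of statistical relational learning. With one symmetric binary predicate, they include the exponential random graph models (ERGMs) of network analysis [FS86, CD13].

The training data is usually one world, such as a citation graph or a social network. Since the likelihood is intractable, the weights are commonly fitted by pseudolikelihood [Bes75, RD06]. Whether they approach the truth as the world grows is understood only in special cases, such as weakly dependent models of bounded degree [XN11] and projective models [SR13, JS18]. A single transitivity formula takes a network outside both classes and can create phase transitions.

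Hard formulas add a second difficulty. They express keys, disjointness and forbidden configurations. After grounding they form a CNF with short clauses, but an atom may occur in polynomially many of them. The one-sample theory of hard constraints [BR21, GKK24, GGZ25, CP25] restricts this degree, so it does not apply. Nor can one begin by describing a typical world. For tetrahedron-free 3-uniform hypergraphs, even the exponential growth rate of the number of worlds is equivalent to Turán's problem [NR01]. This leaves the following question.

> *When can the weights of a Markov logic network with hard constraints be recovered from one world, at what rate, and can this be done in polynomial time?*

### 1.1 Our Results

Fix quantifier-free formulas $\varphi_1,\dots,\varphi_r$. The *level* $k_j$ of $\varphi_j$ is the least number of distinct variables in one of its atoms. Let $t_j(x)$ be the fraction of injective groundings of $\varphi_j$ in $[n]$ that are true in the world $x$, and put $T_j=n^{k_j}t_j$. For a ground CNF $\Phi$, the model is

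$$
\Pr_{\theta,\Phi}(x)\ \propto\ \exp\big(\theta\cdot T(x)\big)\,\mathbf 1\{x\models\Phi\}. \tag{MLN}
$$

This is the domain-size-aware scaling of [MBGS19], written for injective groundings. For graphs it is the dense scaling of [CD13]. A *denial constraint* forbids a conjunction of atoms. Examples are asymmetry, mutual exclusion, functional dependencies and forbidden subgraphs.

**Theorem 1.1** (Informal version of Theorem 3.3 and Corollary 3.4). *Let the soft formulas be conjunctions of level $k$. For each one, list how often it contains each pattern on at most $s$ elements, and take the least $s$ for which these lists are linearly independent.*

*If $s<2k$, then under any denial constraints, known or unknown, one world in which every conjunction has positive density yields in polynomial time an estimate with*

$$
\|\hat\theta-\theta^*\|=O(n^{s/2-k}).
$$

*This rate is minimax optimal. If no $s<2k$ works, no estimator is uniformly consistent.*

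**Remark (Examples).** In a knowledge graph, any list of pairwise non-isomorphic conjunctions of level two on at most three variables is learnable at rate $n^{-1/2}$. On the other hand, the weights of $\mathrm{Smokes}(y)$ and $\mathrm{Smokes}(y)\wedge\mathrm{Friends}(y,z)\wedge\mathrm{Smokes}(z)$ cannot be separated, much as in mean-field Ising models [GM20].

**Remark (Arbitrary formulas).** Theorem 3.2 covers all quantifier-free soft formulas and all CNFs of bounded width. It replaces the rank test by an eigenvalue test on the observed world.

**Remark (Pseudolikelihood fails).** Proposition 3.14 gives a network that our estimator learns at rate $n^{-1/2}$, but on which ordinary maximum pseudolikelihood has constant error with probability at least $1/4$.

**Remark (Scope).** Optimality is in the worst case over weights and constraints, and particular instances may be easier. For general constraints, we show only that the eigenvalue test is sufficient. The constants grow rapidly with the clause width.

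### 1.2 Technical Overview

Ordinary pseudolikelihood sums over all atoms that can be flipped without violating $\Phi$. This set is unstable. A vertex that may have at most one neighbor almost always has exactly one, and that edge pushes the gradient in a fixed direction. The push is balanced only by the rare event that the vertex has no neighbor, when order $n$ atoms become flippable at once.

We instead partition the solutions of $\Phi$ into subcubes and run pseudolikelihood inside the subcube containing the sample, where no constraints remain. The subcube must retain enough information, and we build it in two steps.

First, we follow the sample down the branching procedure of the sparsification lemma [IPZ01]. The procedure asks whether certain short clauses are satisfied, receives few negative answers, and ends with a formula of bounded degree. Two nearby solutions are separated only if one of them gives a negative answer about an atom on which they differ. Charging the separation to that solution shows that few local moves are lost on average.

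Second, we mark atoms at random and keep the marked atoms whose clauses are all satisfied by unmarked ones. Bounded degree gives each surviving move a constant chance of being kept. Sparse marking also makes the conditional model weakly dependent, whatever the original temperature.

On the subcube, the Hessian of the pseudolikelihood can have eigenvalues of different orders in $n$. We handle all orders together through a reverse Poincaré inequality, which bounds the higher discrete derivatives of the statistics by their first derivatives. Under denial constraints every set of true atoms can be flipped, and summing derivatives over these sets produces the pattern counts in Theorem 1.1.

### 1.3 Related Work

One-sample pseudolikelihood estimation at all temperatures was analyzed by Chatterjee [Cha07], and our Lemma 3.10 is a variant of his variance bound. Conditioning on part of a sample to obtain Dobrushin's condition is due to Dagan, Daskalakis, Dikkala and Kandiros [DDDK21].

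With hard constraints, [BR21, GKK24, GGZ25] treat colorings, the hard-core model and tilted $k$-SAT. Chauhan and Panageas [CP25] estimate the temperature of an Ising model restricted by a formula of bounded degree. Our marking step uses their device of splitting the variables in two, conditioning on one part, and certifying a flip by true literals in the opposite part. Related markings appear in [Moi19, GKK24].

The branching procedure and its clause count come from [IPZ01]; see also [CIP06]. We add the treatment of mixed arities and the preservation of local moves. Unknown constraints are handled by Valiant's elimination algorithm [Val84].

For unconstrained dense ERGMs, Mukherjee [Muk13] estimates both parameters of the ferromagnetic two-star model. Deb [Deb25] proves limit theorems for the marginal estimator of the edge parameter. Mukherjee, Sen and Wu [MSW26] obtain joint estimation in the edge–triangle model in a strongly antiferromagnetic regime, and show that pseudolikelihood is ill-conditioned in other regimes. For MLNs, [KWDS18] bound the error of estimated relational marginals, and [KK19] study the computation of maximum likelihood weights for two-variable formulas. We know of no earlier rates for the weights of strongly dependent MLNs with hard constraints of unbounded degree.

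## 2 Preliminaries

### 2.1 Notation

A signature is a finite list of predicates of positive arity. A predicate may be declared symmetric, in which case the order of its arguments is ignored. A world assigns a bit $x_e$ to each ground atom $e$ over $[n]$.

The *support* of $e$ is the set of constants in it, and its *level* $\ell(e)$ is the size of the support. A *cell* consists of all atoms with a given support, so cells have bounded size. For a set $S$ of atoms, $v(S)$ is the number of constants occurring in $S$.

A clause is a nonempty set of literals on distinct atoms. A CNF is *negative* if all its literals are negated. Denial constraints ground to negative CNFs.

Let $d$ bound the number of atoms in a soft formula. From now on, **$S$ denotes a nonempty set of at most $d$ atoms**. A *pattern* $F$ is such a set up to renaming of its constants. At most $n^{v(F)}$ sets $S$ have pattern $F$, which we write as $S\cong F$.

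For any set $I$ of atoms, $Q(x,I)$ is the subcube of worlds that agree with $x$ outside $I$. The set $S$ is *flippable* at $x$ if every world in $Q(x,S)$ satisfies $\Phi$.

Write $\partial_e g(x)=g(x^{e\leftarrow1})-g(x^{e\leftarrow0})$ and $\partial_S=\prod_{e\in S}\partial_e$. If $g^{\oplus e}$ denotes $g$ evaluated with $e$ flipped, then

$$
\partial_e(gh)=(\partial_eg)\,h+g^{\oplus e}\,\partial_eh. \tag{1}
$$

Positive constants $C,c$ depend only on the fixed data in Assumption 3.1 and may change between lines. Further dependence is shown by subscripts. Throughout, $n$ is sufficiently large in terms of all fixed parameters.

### 2.2 Maximum Pseudolikelihood Estimation

Let $\sigma(z)=1/(1+\exp(-z))$. Given all other atoms, a flippable atom $e$ is true with probability $\sigma(\theta\cdot\partial_eT)$. For a set $I$ of flippable atoms, the negative log-pseudolikelihood is

$$
L_I(\theta)=\sum_{e\in I}\Big[\log\big(1+\exp(\theta\cdot\partial_eT(x))\big)-x_e\,\theta\cdot\partial_eT(x)\Big].
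$$

This function is convex. The *ordinary* estimator minimizes it over the parameter set, with $I$ equal to the set of all flippable atoms.

### 2.3 Two Auxiliary Lemmas

Put $A_{ef}=\max_x\|\partial_e\partial_fT(x)\|$. This matrix is symmetric and has zero diagonal.

**Lemma 2.1.**

- (a) $|\partial_ST_j|\le Cn^{k_j-v(S)}$. Moreover, $\partial_ST_j=0$ if $S$ contains an atom of level below $k_j$. Derivatives of order above $d$ vanish.
- (b) $\sum_Sn^{-v(S)}\le C$ and $\sum_{S\ni e}n^{-v(S)}\le Cn^{-\ell(e)}$.
- (c) $\sum_{S\ni e}\max_x\|\partial_ST(x)\|\le C$. In particular, $\|\partial_eT\|\le C$ and $\sum_fA_{ef}\le C$.
- (d) $A_{ef}\le C/n$ if $e$ and $f$ lie in different cells.

**Lemma 2.2** (Poincaré inequality). *Let $\theta\in[-B,B]^r$, and let $\mu\propto\exp(\theta\cdot T)$ on a subcube $Q(x,I)$. Suppose that*

$$
\|\theta\|\sum_{e\in U\cap I}\ \sum_{f\in I\setminus U}A_{ef}\le\tfrac12\qquad\text{for every cell }U. \tag{2}
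$$

*Then $\operatorname{Var}_\mu g\le C\sum_{e\in I}\mathbb E_\mu(\partial_eg)^2$ for every $g$.*

## 3 Learning Constrained Markov Logic Networks

**Assumption 3.1.** The following data do not depend on $n$:

- the signature and the quantifier-free, constant-free formulas $\varphi_1,\dots,\varphi_r$;
- a number $B>0$ such that $\theta^*\in\Theta=[-B,B]^r$;
- a number $w$ such that $\Phi$ is a satisfiable CNF with at most $w$ literals per clause.

**Remark (Assumptions).** The number $B$ is arbitrary, so critical points and phase coexistence are included. The CNF need not be symmetric in the constants, and it may contain evidence as unit clauses.

We normalize derivatives by setting $u_{S,j}(x)=n^{v(S)-k_j}\partial_ST_j(x)$, which is bounded by Lemma 2.1. For an integer $s$, let

$$
J_s=\{j:\ k_j\le s<2k_j\}.
$$

We consider only the finitely many $s$ with $J_s\ne\emptyset$. Define

$$
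G_s(x)=\sum_{\substack{S\text{ flippable at }x\\ v(S)\le s}}n^{-v(S)}\,\big(u_{S,j}(x)\,u_{S,j'}(x)\big)_{j,j'\in J_s}. \tag{3}
$$

This matrix is positive semidefinite, has bounded entries, and is computable in polynomial time.

**Theorem 3.2** (Main result). *Fix $\lambda,\delta\in(0,1)$. Under Assumption 3.1, a randomized polynomial-time algorithm, given $\Phi$ and one world $X\sim\Pr_{\theta^*,\Phi}$, returns $\hat\theta$ with the following property. With probability at least $1-\delta$, for every $s$ such that $G_s(X)\succeq\lambda\,\mathrm{Id}$,*

$$
|\hat\theta_j-\theta_j^*|\le C_{\lambda,\delta}\,n^{s/2-k_j}\qquad\text{for all }j\in J_s .
$$

**Remark (The algorithm).** The algorithm chooses a set $I$ as in Section 3.2 and minimizes $L_I$ over $\Theta$ to additive error one. It uses neither sampling from the model nor partition functions. Appendix A states it in full.

When $\varphi_j$ is a conjunction of atoms, let $N(F,j)$ count the subsets of its atoms that have pattern $F$. Let $N_s$ be the matrix of these counts, with rows $v(F)\le s$ and columns $j\in J_s$. Let $\mathcal E_\tau$ be the observable event that $t_j(X)\ge\tau$ for all $j\in J_s$. Some condition of this kind is needed, since the constraints could forbid a conjunction altogether.

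**Theorem 3.3** (Denial constraints). *Let the soft formulas be conjunctions of atoms, and fix $s$.*

*(a) Suppose $N_s$ has full column rank. For all $\tau,\delta>0$, a polynomial-time estimator satisfies, for every negative $\Phi$ of width at most $w$ and every $\theta^*\in\Theta$,*

$$
\Pr\Big[\mathcal E_\tau\ \text{ and }\ |\hat\theta_j-\theta_j^*|>C_{\tau,\delta}\,n^{s/2-k_j}\text{ for some }j\in J_s\Big]\le\delta .
$$

*(b) Otherwise there are $j\in J_s$ and $\tau>0$ such that, already for $\Phi=\emptyset$, every estimator has some $\theta^*\in\Theta$ with*

$$
\Pr\Big[\mathcal E_\tau\ \text{ and }\ |\hat\theta_j-\theta_j^*|\ge c\,n^{(s+1)/2-k_j}\Big]\ge\tfrac13 .
$$

**Remark (Exact rates).** If all formulas have level $k$, then $J_k=\dots=J_{2k-1}$. Applying (a) at the least $s$ of full rank and (b) at $s-1$ gives the rate in Theorem 1.1. When $s=k$, the lower bound follows instead from Proposition 3.13, applied at $k-1$ to a coordinate vector. If no $s<2k$ has full rank, (b) at $2k-1$ gives constant error. The same argument gives the exact rate for each level in every signature of arity at most two, since each $J_s$ then consists of one level.

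**Corollary 3.4** (Unknown constraints). *Suppose $\Phi$ is the grounding of universally quantified, constant-free formulas with at most $m$ variables each, with equality allowed. Then Theorem 3.3(a) holds for an estimator that is given $m$ instead of $\Phi$. So does Theorem 3.2, with flippability taken relative to a CNF $\hat\Phi(X)$ computed from $X$. The constants also depend on $m$.*

The density condition often holds automatically.

**Corollary 3.5.** *Consider $k$-uniform hypergraphs. Suppose the soft formulas are $k$-partite hypergraphs, and the hard formulas forbid finitely many subhypergraphs, none of them $k$-partite. Then for some $\tau>0$, the event $\mathcal E_\tau$ has probability $1-o(1)$, uniformly over $\Theta$.*

For example, the edge and two-star weights of a graph avoiding an unknown family of non-bipartite subgraphs of bounded size are learnable at rate $n^{-1/2}$, at all weights.

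### 3.1 Roadmap for Proving Theorem 3.2

Let $G_s^I(x)$ be the sum in (3) taken over the sets $S\subseteq I$ with $v(S)\le s$.

**Lemma 3.6.** *Let $a\in[-2B,2B]^r$ and $\lambda'>0$. If*

$$
G_s^I(x)\succeq\lambda'\,\mathrm{Id}\qquad\text{and}\qquad\sum_{S\subseteq I}\big(a\cdot\partial_ST(x)\big)^2\le\Gamma,
$$

*then $|a_j|\le C\sqrt{(\Gamma+1)/\lambda'}\;n^{s/2-k_j}$ for all $j\in J_s$.*

We apply this with $a=\hat\theta-\theta^*$. Section 3.2 provides the first hypothesis and Section 3.3 the second. Full proofs are in the appendices.

### 3.2 Finding a Free Subcube

#### 3.2.1 Reducing the Degree

Call a clause *pure* if all its atoms have the same level.

**Lemma 3.7** (Sparsification). *For every $\varepsilon>0$ there are $D=D_\varepsilon$ and a deterministic polynomial-time procedure that maps each solution $x$ of $\Phi$ to a CNF $\Psi(x)$ and a set of atoms $Z(x)$, with the following properties. Put*

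$$
P(x)=\{y:\ y\models\Psi(x),\ \ y=x\text{ on }Z(x)\}.
$$

- (a) The clauses of $\Psi(x)$ are pure and have width at most $w$. Each atom occurs in at most $D$ of them.
- (b) We have $x\in P(x)$. Every $y\in P(x)$ satisfies $\Phi$ and has the same $\Psi$ and $Z$ as $x$.
- (c) $\sum_{e\in Z(x)}n^{-\ell(e)}\le\varepsilon$.
- (d) If $y\models\Phi$ and $y\notin P(x)$, then $x$ and $y$ differ on an atom of $Z(x)\cup Z(y)$.

Say that $S$ *survives* at $x$ if $Q(x,S)\subseteq P(x)$. Let $G_s^P(x)$ be the sum in (3) restricted to surviving sets. Properties (c) and (d) give the next bound, whose constant does not depend on $\varepsilon$.

**Lemma 3.8** (Few moves are lost). $\ \mathbb E\max_s\|G_s(X)-G_s^P(X)\|\le C\varepsilon$.

#### 3.2.2 Marking

Select each cell independently with probability $\rho$, and toss an independent fair coin for each atom. We call these random choices the *marks*. Let $R(x)$ consist of the atoms outside $Z(x)$ whose cell is selected and whose coin shows heads. Define

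$$
I(x)=\{e\in R(x):\ \text{each clause of }\Psi(x)\text{ involving }e\text{ has a literal outside }R(x)\text{ that is true in }x\}. \tag{4}
$$

**Lemma 3.9.** *For a sufficiently small constant $\rho$, there is $\kappa=\kappa_\varepsilon>0$ such that:*

- (a) For fixed marks, the subcubes $Q(x,I(x))$ partition the solutions of $\Phi$, and $I$ is constant on each.
- (b) With probability $1-o(1)$ over the marks, (2) holds for every $I(x)$ and every $\theta\in\Theta$.
- (c) For fixed $x$ and random marks, $\mathbb E\,G_s^{I(x)}(x)\succeq\kappa\,G_s^P(x)$. Each entry of $G_s^{I(x)}(x)$ has variance at most $C_\varepsilon/n$.

### 3.3 Derivative Bounds on the Subcube

Fix a subcube with free set $I$, and let $\mu\propto\exp(\theta^*\cdot T)$ on it. In this subsection, expectations are under $\mu$ and atoms range over $I$. Put

$$
p_e=\sigma(\theta^*\cdot\partial_eT),\qquad \mathcal Dh=\sum_e(x_e-p_e)\,\partial_eh,
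$$

so that $\nabla L_I(\theta^*)=-\mathcal DT$.

**Lemma 3.10** (First derivative). *For every $h$,*

$$
\mathbb E(\mathcal Dh)^2\le C\sum_e\mathbb E(\partial_eh)^2+C\sum_{e,f}\mathbb E(\partial_e\partial_fh)^2 .
$$

**Lemma 3.11** (Reverse Poincaré inequality). *For every $a\in\mathbb R^r$,*

$$
\sum_{S\subseteq I}\mathbb E(a\cdot\partial_ST)^2\le C\sum_e\mathbb E(a\cdot\partial_eT)^2 .
$$

Up to constants, the right side is the expected second derivative of $L_I$ in direction $a$. Combining these two lemmas with concentration of the Hessian gives the following.

**Lemma 3.12.** *Suppose (2) holds for $\theta^*$. With $\mu$-probability at least $1-\delta$, every $\hat\theta\in\Theta$ with $L_I(\hat\theta)\le L_I(\theta^*)+1$ satisfies*

$$
\sum_{S\subseteq I}\big((\hat\theta-\theta^*)\cdot\partial_ST\big)^2\le C/\delta^2 .
$$

### 3.4 Lower Bounds

For arbitrary soft formulas, let $c_{F,j}=\sum_{F'}\mathbb E\,\partial_{F'}\varphi_j$. The sum is over the sets $F'$ of atoms of $\varphi_j$ with pattern $F$, and the expectation is over uniform truth values. Up to normalization, these are the coefficients in the orthogonal expansion of $t_j$, as in [Jan94].

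**Proposition 3.13.** *Let $s\ge0$. Fix $b\in\mathbb R^r$, supported on $\{j:s<2k_j\}$, such that $\sum_jc_{F,j}b_j=0$ whenever $v(F)\le s$. For a sufficiently small constant $\eta>0$, the vector*

$$
a_j=\eta\,b_j\,n^{(s+1)/2-k_j}
$$

*lies in $\Theta$, and $\Pr_{a,\emptyset}$ is within total variation distance $1/10$ of $\Pr_{0,\emptyset}$.*

*Conversely, if $(c_{F,j})_{v(F)\le s,\,j\in J_s}$ has full column rank, then $G_s(X)\succeq c\,\mathrm{Id}$ with probability $1-o(1)$ under $\Pr_{0,\emptyset}$.*

Thus the eigenvalue test is sharp at the uniform distribution for every list of soft formulas. Our last result shows that ordinary pseudolikelihood does not satisfy Theorem 3.3(a).

**Proposition 3.14.** *Consider graphs on $V_1\cup V_2$, where $|V_1|=|V_2|=n/2$, with the edge and the two-star as soft formulas. Let $\Phi$ forbid loops and edges inside $V_2$, and allow each vertex of $V_2$ at most one neighbor. Let $\theta^*=0$.*

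*Then the estimator of Theorem 3.3(a) has error $O_\delta(n^{-1/2})$ with probability at least $1-\delta-o(1)$. The ordinary pseudolikelihood estimator has error at least $c$ with probability at least $1/4$.*

## Conclusion and Future Work

For conjunctions of a common level that occur with positive density, denial constraints do not change the minimax rate of learning from one world. They can, however, make ordinary pseudolikelihood inconsistent. Conditioning on a subcube obtained by sparsification restores the optimal rate, and gives an observable guarantee for all constraints of bounded width.

Three questions remain. (i) What are the rates for conjunctions of vanishing density? (ii) Can the constants be made polynomial in the clause width? (iii) What can be learned under constraints, such as equivalence relations, whose natural moves change many atoms at once?

## References

- [Bes75] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.
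- [BR21] B. Bhattacharya and K. Ramanan. Parameter estimation for undirected graphical models with hard constraints. *IEEE Trans. Inf. Theory*, 2021.
- [CD13] S. Chatterjee and P. Diaconis. Estimating and understanding exponential random graph models. *Ann. Statist.*, 2013.
- [Cha07] S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.*, 2007.
- [CIP06] C. Calabro, R. Impagliazzo and R. Paturi. A duality between clause width and clause density for SAT. *CCC*, 2006.
- [CP25] R. Chauhan and I. Panageas. Learning the inverse temperature of Ising models under hard constraints using one sample. arXiv, 2025.
- [DDDK21] Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.
- [Deb25] N. Deb. Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.
- [Erd64] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 1964.
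- [FS86] O. Frank and D. Strauss. Markov graphs. *JASA*, 1986.
- [GGZ25] A. Galanis, L. A. Goldberg and X. Zhang. One-shot learning for $k$-SAT. *ICALP*, 2025.
- [GKK24] A. Galanis, A. Kalavasis and A. V. Kandiros. Learning hard-constrained models with one sample. *SODA*, 2024.
- [GM20] P. Ghosal and S. Mukherjee. Joint estimation of parameters in Ising model. *Ann. Statist.*, 2020.
- [GSS19] F. Götze, H. Sambale and A. Sinulis. Higher order concentration for functions of weakly dependent random variables. *Electron. J. Probab.*, 2019.
- [IPZ01] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- [Jan94] S. Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. AMS*, 1994.
- [JS18] M. Jaeger and O. Schulte. Inference, learning, and population size: projectivity for SRL models. arXiv:1807.00564.
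- [KK19] O. Kuželka and V. Kungurtsev. Lifted weight learning of Markov logic networks revisited. *AISTATS*, 2019.
- [KWDS18] O. Kuželka, Y. Wang, J. Davis and S. Schockaert. Relational marginal problems: theory and estimation. *AAAI*, 2018.
- [MBGS19] H. Mittal, A. Bhardwaj, V. Gogate and P. Singla. Domain-size aware Markov logic networks. *AISTATS*, 2019.
- [Moi19] A. Moitra. Approximate counting, the Lovász local lemma, and inference in graphical models. *J. ACM*, 2019.
- [MSW26] S. Mukherjee, A. Sen and Q. Wu. Joint parameters estimation in cubic tensor model. arXiv:2607.29619.
- [Muk13] S. Mukherjee. Consistent estimation in the two star exponential random graph model. arXiv:1310.4526.
- [NR01] B. Nagle and V. Rödl. The asymptotic number of triple systems not containing a fixed one. *Discrete Math.*, 2001.
- [RD06] M. Richardson and P. Domingos. Markov logic networks. *Machine Learning*, 2006.
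- [SR13] C. Shalizi and A. Rinaldo. Consistency under sampling of exponential random graph models. *Ann. Statist.*, 2013.
- [Val84] L. Valiant. A theory of the learnable. *CACM*, 1984.
- [Wu06] L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.*, 2006.
- [XN11] R. Xiang and J. Neville. Relational learning with one network: an asymptotic analysis. *AISTATS*, 2011.

## A The Algorithm

Fix a small $\alpha>0$, to be chosen in terms of $\varepsilon$. Starting from $\beta_1=2$, define

$$
D_q=\lceil\beta_q/\alpha\rceil,\qquad \beta_q=4D_{q-1}+2\sum_{p=1}^{q-1}D_{q-p}\,\beta_p\quad(2\le q\le w).
$$

Let $\Psi$ be a family of clauses and $\chi$ a clause with $|\chi|<q\le w$. The pair $(\chi,q)$ is *heavy* if more than $D_{q-|\chi|}$ clauses of $\Psi$ of size $q$ contain $\chi$. To *insert* a clause means to add it to $\Psi$ and delete its proper supersets. All ties are broken by a fixed order.

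**Procedure Sparsify$(\Phi,x)$.** Start with $\Psi=Z=\emptyset$, and repeat whichever step applies.

- **Step A (some pair is heavy).** Choose a heavy pair $(\chi,q)$ with $q$ minimal and, subject to that, $|\chi|$ maximal. Query whether $x$ satisfies $\chi$.
  - If it does, insert $\chi$.
  - If not, add the atoms of $\chi$ to $Z$, and simultaneously insert $\gamma\setminus\chi$ for all $\gamma\in\Psi$ with $|\gamma|=q$ and $\gamma\supset\chi$.
- **Step B (no pair is heavy).** Read the next clause $\gamma$ of $\Phi$, or return $(\Psi,Z)$ if none is left. If $\gamma$ contains a clause of $\Psi$, discard it. Otherwise shorten it as follows until it is pure, and then insert it. Let $\gamma'$ be $\gamma$ without its literals of lowest level, and query whether $x$ satisfies $\gamma'$.
  - If it does, replace $\gamma$ by $\gamma'$.
  - If not, add the atoms of $\gamma'$ to $Z$ and replace $\gamma$ by $\gamma\setminus\gamma'$.

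**The estimator.**

1. Compute $(\Psi,Z)=\text{Sparsify}(\Phi,X)$.
2. Draw the marks and compute $I$ by (4).
3. Return $\hat\theta\in\Theta$ with $L_I(\hat\theta)\le\min_\Theta L_I+1$.

The vectors $\partial_eT(X)$ are computed by listing the polynomially many groundings. The function $L_I$ is convex with a polynomial Lipschitz constant, so projected gradient descent performs the last step in polynomial time.

## B Omitted Proofs of Section 2

**Proof of Lemma 2.1.** A grounding contributes to $\partial_ST_j$ only if it contains every atom of $S$, and its derivative is then at most $2^d$ in absolute value. A random injective grounding covers $v(S)$ given constants with probability at most $Cn^{-v(S)}$. It has at most $d$ atoms, none of level below $k_j$. This proves (a).

At most $Cn^v$ sets $S$ have $v(S)=v$, and at most $Cn^{v-\ell(e)}$ of them contain $e$. Since $v$ is bounded, (b) follows.

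By (a) and (b), the sum in (c) is at most $C\sum_{j:k_j\le\ell(e)}n^{k_j-\ell(e)}\le C$. Finally, two distinct supports of size at least $k_j$ have a union of size at least $k_j+1$, so (a) gives (d). ∎

**Proof of Lemma 2.2.** We use the following theorem of Wu [Wu06]. Consider a positive distribution on a finite product space. Suppose that changing coordinate $U'$ changes the conditional law of coordinate $U$ by at most $\alpha_{UU'}$ in total variation, and that the matrix $(\alpha_{UU'})$, with zero diagonal, has spectral radius at most $1/2$. Then

$$
\operatorname{Var}g\le2\sum_U\mathbb E\operatorname{Var}(g\mid\text{all coordinates except }U).
$$

Take the sets $U\cap I$ as coordinates. By telescoping, changing $U'\cap I$ alters the conditional log-weights on $U\cap I$ by a function of oscillation at most

$$
\alpha_{UU'}=\|\theta\|\sum_{e\in U\cap I}\ \sum_{f\in U'\cap I}A_{ef}.
$$

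Tilting by a function $h$ moves a distribution by at most the oscillation of $h$ in total variation. Indeed, along the tilt, the probability of an event has derivative equal to the covariance of its indicator with $h$. By (2), the row sums of $(\alpha_{UU'})$ are at most $1/2$, so the theorem applies.

Each $U\cap I$ has boundedly many configurations. By Lemma 2.1(c), each has conditional probability at least $c$. The conditional variance of $g$ is therefore at most $C$ times the conditional expectation of $\sum_{e\in U\cap I}(\partial_eg)^2$. ∎

## C Omitted Proofs of Section 3.1 (Proofs of the Upper Bounds)

**Proof of Lemma 3.6.** Put $b_j=n^{k_j-s/2}a_j$ for all $j$. If $v(S)\le s$, then

$$
n^{-v(S)}\Big(\sum_jb_ju_{S,j}\Big)^2=n^{v(S)-s}(a\cdot\partial_ST)^2\le(a\cdot\partial_ST)^2 .
$$

Consider $j\notin J_s$. If $k_j>s$, then $u_{S,j}=0$ by Lemma 2.1(a). If $2k_j\le s$, then $|b_j|\le2B$. So these indices contribute at most $C$ to the inner sum. Summing over $S\subseteq I$ with $v(S)\le s$ and using Lemma 2.1(b) gives

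$$
\lambda'\|b_{J_s}\|^2\le b_{J_s}^\top G_s^I\,b_{J_s}\le2\Gamma+C.\qquad∎
$$

**Proof of Theorem 3.2.** Take $\varepsilon=c\lambda\delta$, and let $I=I(X)$. Each of the following statements fails with probability at most $\delta/4$.

1. $\|G_s(X)-G_s^P(X)\|\le\lambda/2$ for all $s$. This follows from Lemma 3.8 and Markov's inequality.
2. $G_s^I(X)\succeq\kappa G_s^P(X)-(\kappa\lambda/4)\,\mathrm{Id}$ for all $s$. This follows from Lemma 3.9(c) and Chebyshev's inequality, conditionally on $X$.
3. The marks satisfy the conclusion of Lemma 3.9(b).
4. If statement 3 holds, then $\sum_{S\subseteq I}((\hat\theta-\theta^*)\cdot\partial_ST(X))^2\le C/\delta^2$.

For statement 4, condition on the marks and on the subcube containing $X$. The marks are independent of $X$, and the subcubes partition the solutions by Lemma 3.9(a). The conditional law of $X$ is thus proportional to $\exp(\theta^*\cdot T)$ on the whole subcube, and Lemma 3.12 applies.

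When all four statements hold, $G_s(X)\succeq\lambda\,\mathrm{Id}$ implies $G_s^I(X)\succeq(\kappa\lambda/4)\,\mathrm{Id}$. Lemma 3.6 completes the proof. ∎

**Proof of Theorem 3.3(a).** Identify a solution $x$ with its set of true atoms. Since $\Phi$ is negative, every $S\subseteq x$ is flippable.

For $S\subseteq x$, the derivative $\partial_S$ of a ground conjunction equals one if the conjunction is true and contains $S$, and equals zero otherwise. Double counting gives, for every pattern $F$,

$$
n^{-v(F)}\sum_{S\subseteq x,\ S\cong F}u_{S,j}(x)=N(F,j)\,t_j(x).
$$

The sum has at most $n^{v(F)}$ terms. By Cauchy–Schwarz, every $b\in\mathbb R^{J_s}$ satisfies

$$
b^\top G_s(x)\,b\ \ge\sum_{v(F)\le s}\Big(\sum_{j\in J_s}N(F,j)\,t_j(x)\,b_j\Big)^2 .
$$

The matrix $N_s$ has full column rank and does not depend on $n$. On $\mathcal E_\tau$, the right side is therefore at least $c\tau^2\|b\|^2$. Apply Theorem 3.2 with $\lambda=c\tau^2$. ∎

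**Proof of Corollary 3.4.** Call a clause over $m$ variables a *template*. The number of templates does not depend on $n$. Putting the hard formulas in CNF and splitting them according to which variables are equal expresses $\Phi$ as the injective groundings of a set of templates.

Let $\hat\Phi(X)$ consist of the injective groundings of all templates that hold in $X$ under every such grounding. For Theorem 3.3(a), use only negative templates. Then $\hat\Phi(X)\supseteq\Phi$, its width is bounded, and it takes at most $K=O_m(1)$ values. Run the estimator on $(\hat\Phi(X),X)$ with failure probability $\delta/K$.

For a fixed satisfiable candidate $\Phi'\supseteq\Phi$, the law of $X$ given $X\models\Phi'$ is $\Pr_{\theta^*,\Phi'}$. Since $\hat\Phi(X)=\Phi'$ implies $X\models\Phi'$, the total failure probability is at most

$$
\sum_{\Phi'}\Pr[X\models\Phi']\ \Pr_{\theta^*,\Phi'}[\text{the estimator fails on input }\Phi']\le\delta.\qquad∎
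$$

**Proof of Corollary 3.5.** Let $p(x)$ be the edge density. Then $t_j\le p$, so $|\theta\cdot T|\le rB\,p\,n^k$.

A balanced complete $k$-partite hypergraph has $M\ge cn^k$ edges, and all its subhypergraphs satisfy $\Phi$. At least $\zeta^{-\lfloor\zeta M\rfloor}$ of them have exactly $\lfloor\zeta M\rfloor$ edges, and each of these has weight at least $\exp(-rB\zeta n^k)$. For a small constant $\zeta$, the partition function is therefore at least $\exp(cn^k)$.

The worlds with $p\le\eta$ have total weight at most $\exp\big((C\eta\log(1/\eta)+o(1))n^k\big)$. For a small constant $\eta$, it follows that $p(X)>\eta$ with probability $1-o(1)$.

Applying Jensen's inequality in each of the $k$ coordinates, as in [Erd64], shows that the complete $k$-partite hypergraph with parts of size $m$ then has density at least $\eta^{m^k}-O(1/n)$. For a large fixed $m$, it contains every soft formula. ∎

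## D Omitted Proofs of Section 3.2

**Proof of Lemma 3.7.** We establish two invariants and then count insertions.

*First invariant.* The family $\Psi$ is an antichain of pure clauses satisfied by $x$, and a newly inserted clause contains no clause already in $\Psi$.

In Step A, each inserted clause is a proper subset of a member of the antichain, so it contains no member. Clauses inserted together are distinct and have equal size. In Step B, the inserted clause is a subset of a clause that contains no member. Finally, if $x$ satisfies a clause and falsifies part of it, then $x$ satisfies the rest.

*Second invariant.* For every clause $\chi$ and every $q>|\chi|$, at most $2D_{q-|\chi|}$ clauses of $\Psi$ of size $q$ contain $\chi$.

Clauses of size $q$ are inserted only when no pair $(\cdot,q)$ is heavy. In Step A this follows from the minimality of the chosen size. It thus suffices to show that one step inserts at most $D_{q-|\chi|}$ clauses of size $q$ containing $\chi$. This is clear for a single clause.

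Suppose a negative answer at $(\chi_0,q_0)$ inserts clauses of size $q=q_0-|\chi_0|$. If any of them contains $\chi$, then $\chi$ is disjoint from $\chi_0$, and those that do come from clauses of size $q_0$ containing $\chi_0\cup\chi$. By the maximality of $|\chi_0|$, the pair $(\chi_0\cup\chi,q_0)$ is not heavy. Hence there are at most $D_{q-|\chi|}$ of them.

*Counting insertions.* Let $n_\ell\le Cn^\ell$ be the number of atoms of level $\ell$. Let $a_{\ell,q}$ count the insertions of clauses of level $\ell$ and size $q$ up to any given time. Unit clauses are never deleted, so $a_{\ell,1}\le2n_\ell$.

For $q\ge2$, an inserted clause is either still present or was deleted when a proper subset was inserted. The second invariant, applied to single literals and to these subsets, gives

$$
a_{\ell,q}\le4D_{q-1}n_\ell+\sum_{p<q}2D_{q-p}\,a_{\ell,p}.
$$

By induction, $a_{\ell,q}\le\beta_qn_\ell$. Each step inserts a clause or reads one, so the procedure stops in polynomial time. At the end no pair is heavy, which proves (a) with $D=2+2\sum_{q<w}D_q$.

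*Proof of (c).* A negative answer in Step A at level $\ell$ inserts more than $D_p$ clauses of some size $p$. For each $p$, this happens at most $\beta_pn_\ell/D_p\le\alpha n_\ell$ times, and each time at most $w$ atoms of level $\ell$ join $Z$. These steps contribute at most $C\alpha$ to the sum in (c).

A negative answer in Step B is immediately followed by the insertion of a clause of some level $\ell$, and adds to $Z$ at most $w$ atoms of level above $\ell$. These steps contribute at most

$$
\sum_{\ell,q}\beta_qn_\ell\,w\,n^{-\ell-1}=O_\alpha(1/n).
$$

Taking $\alpha=c\varepsilon$ proves (c) for large $n$.

*Proof of (b).* The first invariant gives $x\in P(x)$. Every clause that is read, inserted, or queried with a positive answer contains a clause of the final $\Psi$. Every clause queried with a negative answer has all its atoms in $Z$. So each $y\in P(x)$ satisfies $\Phi$ and answers every query as $x$ does. The run depends on the world only through these answers, so the outputs agree.

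*Proof of (d).* Suppose a solution $y$ gives the same answers as $x$. Then it satisfies $\Psi(y)=\Psi(x)$. It also agrees with $x$ on $Z(x)$, since both worlds falsify every clause with a negative answer. Thus $y\in P(x)$.

If $y\notin P(x)$, there is therefore a first query on which the two runs differ. One world satisfies this clause and the other falsifies it, so they differ on one of its atoms. That atom belongs to the set $Z$ of the world that falsifies it. ∎

**Proof of Lemma 3.8.** Call $S$ *lost* at $x$ if it is flippable but does not survive. In that case some $y\in Q(x,S)$ satisfies $\Phi$ and lies outside $P(x)$. By Lemma 3.7(d), there is $z\in\{x,y\}$ with $Z(z)\cap S\ne\emptyset$.

The solutions $x$ and $z$ differ on at most $d$ atoms, so $\Pr(x)\le C\Pr(z)$ by Lemma 2.1(c). For fixed $S$, each $z$ arises from at most $2^d$ worlds $x$. Hence

$$
\Pr[S\text{ is lost at }X]\le C\,\Pr[S\cap Z(X)\ne\emptyset].
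$$

The term of $S$ in (3) has norm at most $Cn^{-v(S)}$. Lemmas 2.1(b) and 3.7(c) now give

$$
\mathbb E\max_s\|G_s-G_s^P\|\le C\,\mathbb E\sum_{e\in Z(X)}\sum_{S\ni e}n^{-v(S)}\le C\,\mathbb E\sum_{e\in Z(X)}n^{-\ell(e)}\le C\varepsilon.\qquad∎
$$

**Proof of Lemma 3.9.** (a) Let $y\in Q(x,I(x))$. A clause of $\Psi(x)$ that meets $I(x)$ has a true literal outside $R(x)$, and the other clauses are unaffected. Also, $I(x)$ is disjoint from $Z(x)$. Thus $y\in P(x)$. By Lemma 3.7(b), $y$ is a solution with the same $\Psi$, $Z$ and $R$ as $x$. Since $y=x$ outside $R$, we get $I(y)=I(x)$.

(b) Fix a cell $U$. Consider the sum of $\sum_{e\in U,f\in U'}A_{ef}$ over the selected cells $U'\ne U$. By Lemma 2.1(c,d), its coefficients are at most $C/n$ and total at most $C$. Hoeffding's inequality bounds it by $(C+1)\rho$, except with probability $\exp(-c\rho^2n)$. Choose $\rho$ with $\sqrt rB(C+1)\rho\le1/2$, and take a union bound over the polynomially many cells. Every $I(x)$ lies within the selected cells, so (2) follows.

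(c) Let $S$ survive at $x$. Then $S\cap Z(x)=\emptyset$. Each clause of $\Psi(x)$ that meets $S$ has a true literal outside $S$, since otherwise some assignment to $S$ would falsify it. Choose one such witness for each of these at most $dD$ clauses.

Suppose the cells of $S$ are selected, the coins of $S$ show heads, and the coins of the witnesses show tails. Then $S\subseteq I(x)$. This event has probability at least $\kappa=(\rho/2)^d2^{-dD}$. All terms of (3) are positive semidefinite, so the bound on the mean follows.

Resampling the marks of one cell of level $\ell$ changes $I(x)$ only at atoms that lie in the cell or share a clause with it. There are at most $CD$ such atoms, and by purity they all have level $\ell$. By Lemma 2.1(b), each entry of $G_s^{I(x)}(x)$ changes by at most $CDn^{-\ell}$. There are at most $n^\ell$ cells of level $\ell$, so the Efron–Stein inequality bounds the variance by $\sum_{\ell\ge1}CD^2n^{-\ell}\le C_\varepsilon/n$. ∎

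## E Omitted Proofs of Section 3.3

Write $h_e=\partial_eh$, $h_{ef}=\partial_e\partial_fh$, $\xi_e=x_e-p_e$ and $q_e=p_e(1-p_e)$. Lemma 2.1 gives $c\le q_e\le1/4$ and $|\partial_fp_e|,|\partial_fq_e|\le CA_{ef}$. Conditioning on all atoms except $e$ gives, for every $g$,

$$
\mathbb E[\xi_eg]=\mathbb E[q_e\,\partial_eg]. \tag{5}
$$

**Proof of Lemma 3.10.** Expand $\mathbb E(\mathcal Dh)^2=\sum_{e,f}\mathbb E[\xi_e\xi_fh_eh_f]$. A diagonal term is at most $\mathbb Eh_e^2$. For $e\ne f$, equations (5) and (1) give

$$
\mathbb E[\xi_e\xi_fh_eh_f]=\mathbb E[q_eh_eh_{ef}\,\xi_f]-\mathbb E[q_eh_e\,h_f^{\oplus e}\,\partial_ep_f].
$$

By (5) at $f$, the first term equals $\mathbb E[q_fh_{ef}\,\partial_f(q_eh_e)]$. We have $|\partial_f(q_eh_e)|\le CA_{ef}|h_e|+|h_{ef}|$ and $|h_f^{\oplus e}|\le|h_f|+|h_{ef}|$. Therefore

$$
|\mathbb E[\xi_e\xi_fh_eh_f]|\le C\,\mathbb E\big[h_{ef}^2+A_{ef}(h_e^2+h_f^2+h_{ef}^2)\big].
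$$

Sum over $e\neq f$, using that $A$ is symmetric with bounded row sums. ∎

**Proof of Lemma 3.11.** By (5), every $h$ satisfies

$$
\mathbb E[h\,\mathcal Dh]=\sum_e\mathbb E[q_eh_e^2]\ge c\sum_e\mathbb Eh_e^2 .
$$

Let $g=a\cdot T$ and $E_p=\sum_{S\subseteq I,\,|S|=p}\mathbb E(\partial_Sg)^2$, with $E_p=0$ for $p>d$. Apply the inequality to $h=\partial_Sg$ and sum over $|S|=p$. Cauchy–Schwarz and Lemma 3.10 yield

$$
E_{p+1}\le C\sqrt{E_p}\,\sqrt{E_{p+1}+E_{p+2}}\qquad(1\le p<d).
$$

If $E_{p+2}\le CE_{p+1}$, this implies $E_{p+1}\le C'E_p$. Downward induction from $E_{d+1}=0$ gives $\sum_pE_p\le CE_1$. ∎

**Proof of Lemma 3.12.** Let $M=\sum_e\partial_eT\,\partial_eT^\top$. For $\Lambda\ge1$, put $K=\mathbb EM+\Lambda\,\mathrm{Id}$. Each column $z$ of $K^{-1/2}$ satisfies $\|z\|^2\le1/\Lambda$ and $z^\top(\mathbb EM)z\le1$. Applying Lemmas 3.10 and 3.11 to each column gives

$$
\mathbb E\|K^{-1/2}\mathcal DT\|^2\le C,\qquad \mathbb E\sum_{S\subseteq I}\|K^{-1/2}\partial_ST\|^2\le C. \tag{6}
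$$

Take two columns $z,z'$, and put $g=z\cdot T$ and $g'=z'\cdot T$. Then $|g_{ef}|,|g'_{ef}|\le A_{ef}/\sqrt\Lambda$. By (1),

$$
|\partial_f(z^\top Mz')|\le\Lambda^{-1/2}\sum_eA_{ef}\big(|g'_e|+|g_e|+|g_{ef}|\big).
$$

Square, apply Cauchy–Schwarz with weights $A_{ef}$, and sum over $f$. Lemma 2.2 and (6) give $\operatorname{Var}(z^\top Mz')\le C/\Lambda$. Hence

$$
\mathbb E\|K^{-1/2}(M-\mathbb EM)K^{-1/2}\|_F^2\le C/\Lambda .
$$

Choose $\Lambda=C/\delta$. By Markov's inequality, with probability at least $1-\delta$,

$$
M\succeq\tfrac12K-\Lambda\,\mathrm{Id},\qquad\|K^{-1/2}\mathcal DT\|^2\le\Lambda,\qquad\sum_{S\subseteq I}\|K^{-1/2}\partial_ST\|^2\le\Lambda .
$$

Let $a=\hat\theta-\theta^*$ and $y=\|K^{1/2}a\|$. Since $\|\partial_eT\|\le C$, we have $\nabla^2L_I\succeq cM$ throughout $\Theta$. Taylor's theorem gives

$$
1\ge L_I(\hat\theta)-L_I(\theta^*)\ge-\sqrt\Lambda\,y+c\big(\tfrac12y^2-\Lambda\|a\|^2\big).
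$$

As $\|a\|\le C$, this forces $y^2\le C\Lambda$. Finally, $\sum_{S\subseteq I}(a\cdot\partial_ST)^2\le y^2\Lambda\le C/\delta^2$. ∎

## F Omitted Proofs of Section 3.4

**Proof of Proposition 3.13.** For a pattern $F$, the quantity

$$
Y_{F,j}=n^{-v(F)}\sum_{S\cong F}u_{S,j}
$$

is the average of $\sum_{F'\cong F}\partial_{F'}\varphi_j$ over injective groundings. Under the uniform distribution, its mean is $c_{F,j}$. Its variance is $O(1/n)$, because groundings on disjoint constants are independent. Without constraints every set is flippable, so Cauchy–Schwarz gives $z^\top G_sz\ge\sum_{v(F)\le s}(\sum_jY_{F,j}z_j)^2$ for all $z\in\mathbb R^{J_s}$. This proves the converse statement.

For the first statement, constants may depend on $b$. The support condition gives $\|a\|\le C\eta$. Let $g=a\cdot T$, and write $\mathbb E_t$ for expectation under $\Pr_{ta,\emptyset}$, where $0\le t\le1$. Define the vector $\nu(t)$ by $\nu_S(t)=\mathbb E_t\,\partial_Sg$.

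By symmetry, $\nu_S(0)$ depends only on the pattern $F$ of $S$. Its sum over $S\cong F$ equals $\eta\,n^{(s+1)/2}\sum_jc_{F,j}b_j$. So $\nu_S(0)=0$ when $v(S)\le s$, and Lemma 2.1(a,b) gives

$$
\|\nu(0)\|^2\le C\eta^2\sum_{v(S)\ge s+1}n^{s+1-2v(S)}\le C\eta^2 .
$$

For small $\eta$, we have $a\in\Theta$, and (2) holds on the full cube for every $ta$. We iterate Lemma 2.2, as in higher-order concentration arguments [GSS19]. It gives

$$
\mathbb E_t(\partial_Sg)^2\le\nu_S(t)^2+C\sum_{e\notin S}\mathbb E_t(\partial_e\partial_Sg)^2 .
$$

Derivatives of order above $d$ vanish, so $\operatorname{Var}_tg\le C\|\nu(t)\|^2$.

By Lemma 2.1(c), the matrix $(\partial_e\partial_Sg(x))_{e,S}$ has bounded absolute row and column sums, and hence bounded operator norm. Lemma 2.2 then gives $\operatorname{Var}_t(\sum_Sz_S\,\partial_Sg)\le C$ for every unit vector $z$. Since $\nu_S'(t)=\operatorname{Cov}_t(\partial_Sg,g)$, we obtain

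$$
\|\nu'(t)\|\le C\sqrt{\operatorname{Var}_tg}\le C\|\nu(t)\| .
$$

Grönwall's inequality yields $\|\nu(t)\|\le C\eta$ on $[0,1]$. Thus

$$
\mathrm{KL}\big(\Pr_{a,\emptyset}\,\big\|\,\Pr_{0,\emptyset}\big)=\int_0^1t\operatorname{Var}_t(g)\,dt\le C\eta^2,
$$

and Pinsker's inequality completes the proof. ∎

**Proof of Theorem 3.3(b).** If $\varphi_j$ is a conjunction of $d_j$ atoms, then $c_{F,j}=2^{|F|-d_j}N(F,j)$. Take a nonzero $b'\in\ker N_s$, and put $b_j=2^{d_j}b'_j$ on $J_s$ and $b_j=0$ elsewhere. Let $a$ be given by Proposition 3.13, and choose $j$ with $b_j\ne0$.

Under the uniform distribution, each density $t_{j'}$ has mean at least $2^{-d}$ and variance $O(1/n)$. So $\mathcal E_\tau$ has probability $1-o(1)$ for $\tau=2^{-d-1}$.

Any estimate of $\theta_j$ is at distance at least $|a_j|/2$ from either $0$ or $a_j$. The probabilities of such an error together with $\mathcal E_\tau$, under $\theta^*=0$ and under $\theta^*=a$, therefore sum to at least $9/10-o(1)$. One of them is at least $1/3$. ∎

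**Proof of Proposition 3.14.** Put $m=n/2$, and let $K$ be the set of pairs inside $V_1$. At $\theta^*=0$, the atoms of $K$ are independent fair bits. Each vertex of $V_2$ independently chooses uniformly among its $m+1$ options.

The edge and two-star densities converge in probability to $1/8$ and $1/32$. The rows of $N_3$ for the edge and the two-star are $(1,2)$ and $(0,1)$. Theorem 3.3(a) with $s=3$ gives the first claim.

For the second claim, note that $\partial_eT=c_n(1,y_e)$. Here $c_n=2n/(n-1)\le4$, and $(n-2)y_e$ is the number of other edges of $X$ that meet $e$. With probability $(1+1/m)^{-m}>0.36$, every vertex of $V_2$ has a neighbor. On this event the flippable atoms are exactly $K\cup M$, where $M$ is the set of the $m$ present edges between $V_1$ and $V_2$.

Let $\xi_e=X_e-\frac12$, and let $z_i$ be the number of neighbors of $i\in V_1$ in $V_2$. The $z_i$ are independent of the atoms in $K$, and $\mathbb Ez_i^2\le C$. For $e=\{i,i'\}\in K$,

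$$
(n-2)\big(y_e-\tfrac12\big)=\sum_{f\in K,\ |f\cap e|=1}\xi_f+z_i+z_{i'}-1 .
$$

Orthogonality of the monomials in $\xi$ gives

$$
\mathbb E\sum_K\big(y_e-\tfrac12\big)^2\le Cn,\qquad\mathbb E\Big(\sum_K\big(y_e-\tfrac12\big)\xi_e\Big)^2\le Cn,\qquad\mathbb E\Big(\sum_K\xi_e\Big)^2\le n^2 .
$$

Let $\bar y$ be the average of $y_e$ over $K$, and put $\omega_e=\bar y-y_e$. Then $\sum_K\omega_e=0$ and $\bar y=\frac12+O_P(n^{-1/2})$. It follows that $\sum_K\omega_eX_e=\sum_K\omega_e\xi_e=O_P(\sqrt n)$. Also, $\sum_K\omega_e^2\le C_0n$ with probability at least $0.9$, for a suitable constant $C_0$.

By Chernoff bounds, all degrees in $V_1$ are $n/4+o(n)$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, we have $\omega_e\ge1/5$ for every $e\in M$. With probability at least $0.26-o(1)>1/4$, all these events hold and $|\sum_K\omega_eX_e|\le n^{3/4}$.

On this intersection, suppose the ordinary estimator satisfies $\|\hat\theta\|_\infty\le\eta<B$. Its gradient then vanishes. Writing $\hat p_e=\sigma(c_n(\hat\theta_1+\hat\theta_2y_e))$ and taking the direction $(\bar y,-1)$, we get

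$$
0=\sum_K\omega_eX_e-\sum_K\omega_e\hat p_e+\sum_M\omega_e(1-\hat p_e).
$$

Since $\sum_K\omega_e=0$ and $\sigma$ is $\frac14$-Lipschitz, the middle sum has absolute value at most $\eta\sum_K\omega_e^2\le\eta C_0n$. For small $\eta$, we have $\hat p_e\le2/3$, so the last sum is at least $n/30$. Therefore

$$
0\ge n/30-\eta C_0n-n^{3/4},
$$

which is false for a small constant $\eta$ and large $n$. Hence $\|\hat\theta\|_\infty>\eta$ with probability at least $1/4$. ∎
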